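# Subset Balancing Weights and the Limits of Inference in Clustered Observational Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treated and control clusters overlap poorly, one can weight both arms and report the effect for the population that the weights select. We study what this strategy can achieve when the outcome model is any symmetric convex class with a free intercept and the propensity scores are not modeled. Suppose that $m$ clusters are assigned independently, confounders are measured at the cluster level, errors are Gaussian with known variances of constant order, and inference is conditional on the covariates. The answer then depends on the fraction of clusters that the model shatters at margins of order $m^{-1/2}$. The overlap efficiency bound is attainable for all propensity scores with non-vanishing average overlap if and only if this fraction tends to zero at every such margin. With i.i.d. covariates, a fixed model and strict overlap, the root-$m$ rate is attainable if and only if the fraction stays away from one at some such margin. In both cases, non-negative subset weights succeed under arbitrary effect heterogeneity whenever any method succeeds for a constant effect. When units sort into clusters in response to treatment, we give a sufficient condition under an overlap assumption on the sorting.

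## 1 Introduction

Many treatments are given to whole schools, hospitals or firms without randomization. In such a clustered observational study (COS), there are often few clusters relative to the complexity of the confounders, and the two arms may overlap poorly. It can then be impossible to make the controls resemble the treated. Ben-Michael, Page and Keele (2023) propose *subset weights* for this situation. These weights act on both arms and trade covariate imbalance against variance. When they are non-negative, they target a convex average of treatment effects.

It has not been clear how much this freedom buys. The asymptotic theorem in that paper concerns the effect on the treated, and it takes negligible imbalance as a hypothesis. Existing ways to verify such a hypothesis give sufficient conditions, such as a Donsker property. An analyst would like to know exactly which outcome models can be adjusted for with $m$ clusters. When the weights fail, the analyst would also like to know whether another method could have succeeded.

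In this article, we answer both questions for symmetric convex models of cluster-level covariates. We condition on the covariates, leave the propensity scores unmodeled, and state results on intervals for Gaussian errors with known variances. The relevant quantity is the number of clusters whose labels the model can reproduce in every possible way with a given margin.

First, we show that the overlap efficiency bound is attainable, for all propensity scores with non-vanishing average overlap, exactly when this number is $o(m)$ at every margin of order $m^{-1/2}$. The equivalence holds for each sequence of covariates and models separately. Second, we prove a finite-sample comparison of worst-case design-conditional risks. Up to a factor of 1.25, subset weights do as well as the best estimator of a constant effect under the best assignment of a randomly thinned sample. Third, for i.i.d. covariates, a fixed model and strict overlap, we characterize when the root-$m$ rate is attainable. These results also apply to unclustered studies. Finally, we allow units to sort into clusters after treatment is assigned. Under an overlap condition on the sorting, we give a sufficient condition that compares cluster-level complexity with the number of clusters and overall complexity with the number of units.

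Section 2 describes the designs. Section 3 states the main results, and Section 4 discusses extensions and variance estimation. Section 5 concludes. The proofs are in the Supplement.

## 2 The COS Design

### 2.1 Notation

There are $m$ clusters and $n$ units. Cluster $\ell$ has baseline covariates $W_\ell$, treatment $A_\ell\in\{0,1\}$ and sign $\xi_\ell=2A_\ell-1$. Unit $i$ has covariates $X_i$ and belongs to cluster $J_i$. Covariates are fixed unless we say otherwise. When they are random, we assume that the quantities below are measurable.

We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms, and set $\operatorname{clip}(x)=\max\{-1,\min(x,1)\}$. Throughout, $\alpha\in(0,1/2)$ is fixed and $z$ is the $1-\alpha/2$ standard normal quantile.

### 2.2 Estimand, Designs, and Assumptions

**Assumption 1.** The $A_\ell$ are independent, with unknown propensity scores $e_\ell=P(A_\ell=1)\in[0,1]$.

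**Assumption 2.** The control outcome function $f$ lies in a known class $\mathcal M$ that is convex, symmetric about zero, and closed under adding constants.

We do not link the $e_\ell$ across clusters. When the $W_\ell$ are distinct, this means that the propensity score is an unrestricted function of $W$. Assumption 2 covers linear spaces and Hölder, Sobolev, kernel and $\ell_1$ balls, each with a free intercept.

We distinguish two designs, following Ye et al. (2022). In the *Cluster-Unit Design* (CUD), cluster membership responds to treatment; we take it up in Section 3.4. In the *Cluster-Only Design* (COD), membership is fixed, and we model the mean outcome of cluster $\ell$ as

$$Y_\ell=f(W_\ell)+A_\ell\tau_\ell+\varepsilon_\ell .$$

The effects $\tau_\ell$ are arbitrary.

**Assumption 3.** Given $\boldsymbol A$, the $\varepsilon_\ell$ are independent $N(0,v_\ell)$. The $v_\ell$ are known and lie between fixed constants $0<\underline v\le\bar v<\infty$.

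For example, a random effects model with total variance $\sigma^2$ and intra-class correlation $\rho>0$ gives $v_\ell=\sigma^2\{\rho+(1-\rho)/n_\ell\}$ for a cluster of $n_\ell$ units. Section 4.3 relaxes Assumption 3.

*Subset weights* are numbers $\gamma_\ell\ge0$ that do not depend on the outcomes and sum to one in each arm. The estimator and estimand are

$$\hat\tau(\gamma)=\sum_\ell\gamma_\ell\xi_\ell Y_\ell,\qquad \tau(\gamma)=\sum_{A_\ell=1}\gamma_\ell\tau_\ell .$$

The worst-case bias and the variance, given $\boldsymbol A$, are

$$\operatorname{imb}(\gamma)=\sup_{f\in\mathcal M}\sum_\ell\gamma_\ell\xi_\ell f(W_\ell),\qquad \operatorname{sd}(\gamma)^2=\sum_\ell v_\ell\gamma_\ell^2 .$$

We use two points on the frontier between them:

$$V=\min_\gamma\{\operatorname{imb}(\gamma)^2+\operatorname{sd}(\gamma)^2\},\qquad H=\min_\gamma\{\operatorname{imb}(\gamma)+z\operatorname{sd}(\gamma)\}.$$

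Both programs are convex, and their values are infinite if no weights have finite imbalance. The first is the cluster-level form of the subset program of Ben-Michael, Page and Keele, with a general model class. The minimizer of the second gives the *subset interval* $\hat\tau(\gamma)\pm H$. Given $\boldsymbol A$, this interval covers $\tau(\gamma)$ with probability at least $1-\alpha$.

### 2.3 Benchmarks and model complexity

The *overlap information* is

$$I=\sum_\ell e_\ell(1-e_\ell)/v_\ell .$$

Its inverse is the fixed-covariate form of the smallest nonparametric variance bound among weighted average effects (Crump et al., 2006). We call $z/\sqrt I$ the *overlap bound* for the half-length of an interval.

Our converse results give competing methods an easier task. A sequence of intervals is *weakly valid* if it covers a constant effect $\tau_\ell\equiv\tau$ with probability at least $1-\alpha-o(1)$. This must hold uniformly over $\tau$, $f\in\mathcal M$ and $\boldsymbol e\in[1/4,3/4]^m$. The probability is conditional on the covariates but averages over the assignment, so a competitor may exploit the randomness of treatment.

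We judge a competitor's length only in the *reference experiment*

$$e_\ell\equiv\tfrac12,\qquad Y_\ell=\tau\xi_\ell/2+\varepsilon_\ell .$$

Statements about this experiment are uniform over $|\tau|\le1$.

Finally, $\mathcal M$ *$t$-shatters* a set $T$ of clusters if, for every $\omega\in\{-1,1\}^T$, some $f\in\mathcal M$ satisfies

$$\omega_\ell f(W_\ell)\ge t\quad\text{for all }\ell\in T .$$

Let $d_S(t)$ be the size of the largest $t$-shattered subset of $S$, and write $d_m(t)$ when $S$ contains all clusters. For symmetric convex classes, this is the fat-shattering dimension of Kearns and Schapire (1994), restricted to the observed covariates. It is at least one because $\mathcal M$ contains the constants.

## 3 Subset Balancing Weights for the COS Design

The idea of choosing the estimand for precision is developed by Crump et al. (2006) and Li, Morgan and Zaslavsky (2018). Kallus and Santacatterina (2022) optimize the estimand jointly with kernel balancing weights, and Tarr and Imai (2021) connect two-arm weighting to support vector machines. Ben-Michael, Feller and Keele (2026) consider the complementary setting in which treatment varies within clusters.

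For a fixed estimand and a realized design, Donoho (1994) and Armstrong and Kolesár (2021) show that linear estimators are nearly minimax. Hirshberg and Wager (2021) prove efficiency of augmented balancing estimators under Donsker conditions. On the negative side, Robins and Ritov (1997) and Robins et al. (2009) obtain lower bounds by correlating the propensity score with the outcome function, a device that we also use. Mou, Wainwright and Bartlett (2022) use a fat-shattering dimension in a lower bound for the case of known propensity scores. To our knowledge, necessary and sufficient conditions for general convex models have not been available.

### 3.1 When is the overlap bound attainable?

**Theorem 1.** Consider the COD under Assumptions 1–3. The covariates and the class $\mathcal M$ may change arbitrarily with $m$. The following are equivalent.

(a) $d_m(\epsilon/\sqrt m)/m\to0$ for every $\epsilon>0$.

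(b) For every sequence of propensity scores with $\liminf I/m>0$, the subset interval satisfies $H\le\{z+o_p(1)\}/\sqrt I$.

(c) Some weakly valid interval has half-length at most $\{z+o_p(1)\}/\sqrt I$ in the reference experiment.

Statement (c) allows any procedure, assumes a constant effect, and asks for a short interval only when there is no confounding. Statement (b) uses non-negative weights, allows arbitrary heterogeneity, and permits individual propensity scores of zero or one. The theorem shows that these two tasks are feasible for exactly the same models.

Condition (a) holds for every class contained in a linear space of dimension $o(m)$, with no restriction on leverage or on the coefficients. By Lemma 3 in the Supplement, it also holds whenever

$$E\sup\Big\{m^{-1/2}\sum_\ell g_\ell f(W_\ell):\ f\in\mathcal M,\ \sum_\ell f(W_\ell)^2\le1\Big\}\to0$$

for independent standard normal $g_\ell$. This asks for equicontinuity only on empirical balls of radius $m^{-1/2}$.

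The sufficiency of (a) comes from a finite-sample result that needs no pointwise overlap.

**Theorem 2.** For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Under Assumptions 1 and 2, fix $t>0$ and numbers $h_\ell\in[0,1]$, and set

$$M=\sum_\ell h_\ell e_\ell(1-e_\ell),\qquad \Delta=\sqrt{d_m(t)/M}.$$

If $C_\eta\Delta\le1$, then with probability at least $1-\eta$ there are subset weights with

$$\operatorname{imb}(\gamma)\le C_\eta t,\qquad \gamma_\ell\le(1+C_\eta\Delta)\frac{h_\ell|A_\ell-e_\ell|}{M}\quad\text{for every }\ell .$$

The weights $h_\ell|A_\ell-e_\ell|$ use the true propensity scores and balance every function in expectation. In the sample, their worst-case imbalance may be infinite. Theorem 2 shows that removing a fraction of order $\Delta$ of their mass reduces it to order $t$. The analyst need not find these particular weights, since the programs for $V$ and $H$ do at least as well.

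Taking $h_\ell\equiv1$ gives a sample size rule. With probability at least $1-\eta$, the root mean square error is $O(t)$ once

$$\sum_\ell e_\ell(1-e_\ell)\ \ge\ C_\eta^2\,d_m(t)+\bar v/t^2 .$$

The proof shows that trimming the weights is dual to clipping the functions in the model. Clipped functions can then be handled as in the margin theory of classification (Bartlett, 1998). Álvarez-Esteban et al. (2012) found a related effect of trimming on the Wasserstein distance between two samples.

### 3.2 What do heterogeneity and non-negativity cost?

We next compare subset weights with all estimators, at any rate of convergence. For a set of clusters $S$ and an assignment $\boldsymbol a\in\{0,1\}^S$, let $V(S,\boldsymbol a)$ be the value of $V$ using only those clusters. Let $R(S,\boldsymbol a)$ be the minimax mean square error for a constant effect in the same fixed design, over all estimators. Define

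$$V^*(S)=\min_{\boldsymbol a}V(S,\boldsymbol a),\qquad R^*(S)=\min_{\boldsymbol a}R(S,\boldsymbol a).$$

Thus $R^*(S)$ is the design-conditional risk of an investigator who controls the assignment and knows that the effect is constant.

**Theorem 3.** Consider the COD under Assumptions 1–3. Let $S$ include each cluster independently with probability $q_\ell\le\min(e_\ell,1-e_\ell)$. For every $x>0$,

$$P(V\le x)\ \ge\ P\{V^*(S)\le x\}\ \ge\ P\{1.25\,R^*(S)\le x\}.$$

Under a constant effect, all convex averages coincide. Hence no choice of estimator and estimand has worst-case design-conditional risk below $R^*(\{1,\dots,m\})$.

Now suppose that the pairs $(W_\ell,v_\ell)$ are i.i.d., the class is fixed, and $e_\ell\in[q,1-q]$ for a fixed $q>0$. With $q_\ell=q$, the set $S$ is an i.i.d. sample of size about $qm$. If any estimator of a constant effect has design-conditional risk $O_p(m^{-b})$ under any assignment rule, then $V=O_p(m^{-b})$ as well. Heterogeneity and non-negativity therefore never worsen a polynomial rate.

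The thinning probability is sharp at $e_\ell\equiv1/2$. Let $\mathcal M$ be a $p$-dimensional linear space whose feature vectors are in general position. Then $R^*(S)$ is finite exactly when $|S|>p$. The value $V$ is finite exactly when the arms cannot be strictly separated, which by Cover (1965) has probability $P\{\operatorname{Bin}(m-1,1/2)\ge p\}$. Subset weights thus need about $2p$ clusters.

### 3.3 When is the root-$m$ rate attainable?

**Theorem 4.** Consider the COD with a fixed class $\mathcal M$ and i.i.d. covariates $W_1,W_2,\dots$ from any fixed distribution. Suppose that Assumptions 1–3 hold given the covariates. The following are equivalent.

(a) $\limsup_m E\,d_m(K/\sqrt m)/m<1$ for some finite $K$.

(b) $H=O_p(m^{-1/2})$ whenever the propensity scores are bounded away from zero and one.

(c) Some weakly valid interval has length $O_p(m^{-1/2})$ in the reference experiment.

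Efficiency requires that almost none of the sample be shattered. The root-$m$ rate is lost only when almost all of it is.

As an illustration, take a Hölder ball of smoothness $s$ on $[0,1]^p$, plus constants, and covariates with a bounded density. The usual entropy bound gives $d_m(t)\le C(1+t^{-p/s})$. Conversely, all but an expected fraction $O(\delta^p)$ of the points have no neighbor within $\delta m^{-1/p}$. Disjoint bumps shatter those points at a margin of order $\delta^sm^{-s/p}$.

It follows that the overlap bound is attainable exactly when $s>p/2$, and the root-$m$ rate exactly when $s\ge p/2$. This agrees with the threshold of Robins et al. (2009) when the propensity score has no smoothness. Here it is reached with non-negative weights for every $s$.

### 3.4 Adjusting for cluster- and unit-level covariates

In the CUD, units may choose clusters after seeing the whole treatment vector. The composition of a large cluster may then nearly reveal its treatment, so we cannot simply absorb it into $W_\ell$.

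**Assumption 4.** Given $\boldsymbol A$, the $J_i$ are independent, and $P(J_i=\ell\mid\boldsymbol A)\ge\kappa_i/m$ for all $\ell$, where the $\kappa_i\in[0,1]$ are fixed. The outcomes are

$$Y_i=f(W_{J_i},X_i)+A_{J_i}\tau_i+\varepsilon_i,\qquad f\in\mathcal M .$$

Given $(\boldsymbol A,\boldsymbol J)$, the errors follow a centered Gaussian random effects model with known variance $\sigma^2$ and intra-class correlation $\rho\in[0,1]$.

Set $k=\sum_i\kappa_i/m$ and assume $k>0$. This is the expected number of units per cluster that are placed as if at random. The $\kappa_i$ are unknown, and many may be zero. Subset weights now vary by unit, with imbalance defined as before and

$$\operatorname{sd}(\gamma)^2=\sigma^2\sum_\ell\Big\{(1-\rho)\sum_{J_i=\ell}\gamma_i^2+\rho\Big(\sum_{J_i=\ell}\gamma_i\Big)^2\Big\}.$$

Let $d_{wx}(t)$ be the largest number of pairs $(W_\ell,X_i)$ that $\mathcal M$ $t$-shatters. Let $d_w(t)$ be the largest such number among sets of pairs that share a single $X_i$.

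**Theorem 5.** For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Under Assumptions 1, 2 and 4, fix $t>0$ and set

$$M=\sum_\ell e_\ell(1-e_\ell),\qquad \Delta^2=\frac{d_w(t)+d_{wx}(t)/k}{M}.$$

If $C_\eta\Delta\le1$, then with probability at least $1-\eta$ there are subset weights with

$$\operatorname{imb}(\gamma)\le C_\eta t,\qquad \operatorname{sd}(\gamma)^2\le(1+C_\eta\Delta)\,\frac{\sigma^2(\rho+C_\eta/k)}{M}.$$

Suppose that $\sigma^2$ and $\rho>0$ are fixed, $k\to\infty$, and $M$ is of order $m$. Suppose also that, for every $\epsilon>0$,

$$d_w(\epsilon/\sqrt m)=o(m),\qquad d_{wx}(\epsilon/\sqrt m)=o(mk).$$

Theorem 5 then gives $H\le\{z+o_p(1)\}\sqrt{\sigma^2\rho/M}$. This is the overlap bound for a COD with infinitely large clusters, so sorting has no first-order cost relative to that bound. In a linear main-effects model, we may adjust for $o(m)$ cluster-level covariates and $o(mk)$ unit-level covariates.

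Neither order can be raised in general. Take $e_\ell\equiv1/2$ and $\kappa_i\equiv1$, so that $mk=n$. Suppose that functions of $w$ alone $t$-shatter all $m$ clusters, or that functions of $x$ alone $t$-shatter all $n$ units. By convexity, they interpolate every vector with entries in $[-t,t]$. For every realized design, $\mathcal M$ then contains functions equal to $\pm2tA_{J_i}$ on the sample. The effects $2t$ and $-2t$ cannot be distinguished, and every estimator has worst-case design-conditional risk at least $4t^2$.

## 4 Extensions and Inference

We now return to the COD and assume condition (a) of Theorem 1.

### 4.1 Staying close to the effect on the treated

The estimand need not move far. Suppose that $e_\ell\le1-q$ for a fixed $q>0$ and that $\sum_\ell e_\ell$ is of order $m$. Apply Theorem 2 with $h_\ell=q/(1-e_\ell)$. This gives weights with imbalance $o_p(m^{-1/2})$ that are at most $1+o_p(1)$ times the true weights for the effect on the treated clusters. In particular, the treated weights are within $o_p(1)$ of uniform in total variation.

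This small change can matter a great deal. Let $\mathcal M$ consist of constants plus functions that are bounded by one and vanish outside $d$ given clusters, and let $e_\ell\equiv1/2$. The control outcomes of about $d/2$ treated clusters are not identified. The exact effect on the treated therefore has worst-case design-conditional error of order at least $d/m$, which is negligible only if $d=o(\sqrt m)$. After vanishing trimming, $d=o(m)$ suffices.

### 4.2 Hyperparameter selection

Condition (a) is unchanged when $\mathcal M$ is multiplied by a constant. By a diagonal argument, it also holds for $\lambda_m\mathcal M$ for some $\lambda_m\to\infty$ that depends only on the class and the covariates.

If $\liminf I/m>0$, the weights of the subset interval for this larger class have standard deviation at most $\{1+o_p(1)\}/\sqrt I$. Their imbalance over any fixed multiple of $\mathcal M$ is $o_p(m^{-1/2})$. A fixed but unknown radius for the model thus has no first-order cost relative to the overlap bound, and no outcomes are needed to tune it.

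### 4.3 Variance estimation and uncertainty quantification

The same condition justifies a plug-in variance estimator. Fit $\mathcal M$ by least squares in each arm, to within one of the smallest residual sum of squares. With residuals $\hat\varepsilon_\ell$, let $\hat s^2=\sum_\ell\gamma_\ell^2\hat\varepsilon_\ell^2$.

**Proposition 6.** Suppose that Assumption 2 and condition (a) of Theorem 1 hold, and that the treated outcome function also lies in $\mathcal M$. Given $\boldsymbol A$, let the errors be independent and centered, with variances bounded away from zero and bounded fourth moments. Let $\gamma$ be subset weights with $\gamma_\ell\le U/m$ for a constant $U$. Then $\hat s^2/\operatorname{Var}\{\hat\tau(\gamma)\mid\boldsymbol A\}\to1$ in probability, and

$$\hat\tau(\gamma)\pm\{\operatorname{imb}(\gamma)+z\hat s\}$$

covers $\tau(\gamma)$ with asymptotic probability at least $1-\alpha$.

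The true variances here need not equal the working values $v_\ell$. The weights used to prove Theorem 1(b) satisfy the cap when $U$ is large enough, so imposing it preserves that bound.

## 5 Conclusion

For convex models of cluster-level confounding, the shattered fraction of the sample determines whether the overlap bound is attainable. With i.i.d. covariates and strict overlap, it also determines whether the root-$m$ rate is attainable. Non-negative subset weights reach both limits.

The converse results concern inference that is conditional on the covariates and places no model on the propensity scores. Additional structure on those scores may permit more. For the CUD we have proved only a sufficient condition, and a characterization for each design remains open. It would also be useful to allow cluster-level covariates that change as units sort.

# Supplement: Proofs and derivations

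We identify a function with its vector of values at the points under consideration.

## A Results from the literature

Besides symmetrization, chaining, Sion's minimax theorem and the Borsuk–Ulam theorem, we use four published results.

**(F1) Mendelson and Vershynin (2003).** Consider a class of $[-1,1]$-valued functions. Let $\operatorname{fat}(x)$ be the largest number of points $z_j$ for which there are levels $s_j$ such that every sign pattern $\omega$ has some $\phi$ in the class with $\omega_j\{\phi(z_j)-s_j\}\ge x$ for all $j$. Under any probability measure, the $L^2$ covering numbers satisfy

$$\log N(x)\le C_0\operatorname{fat}(c_0x)\log(2/x),\qquad 0<x<1,$$

where $C_0$ and $c_0$ are absolute constants.

**(F2) Gordon (1988).** Let $T$ be a nonempty compact subset of the unit sphere in $\mathbb R^m$. Let $G\in\mathbb R^{p\times m}$ and $g\in\mathbb R^m$ have independent standard normal entries. Then

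$$E\min_{x\in T}|Gx|_2\ge\sqrt{p-1}-E\max_{x\in T}\langle g,x\rangle .$$

**(F3) Haussler and Long (1995).** Consider a family in $\{1,\dots,Q\}^T$. Let $D$ be the largest number of coordinates on which, for some fixed thresholds, the family realizes every pattern of exceeding or not exceeding the threshold. The family has at most $\sum_{j\le D}\binom{|T|}{j}(Q-1)^j\le2^{|T|}Q^D$ members.

**(F4) Donoho (1994).** In a Gaussian linear model with known covariance and a symmetric convex parameter set, the minimax mean square error of linear estimators of a linear functional is at most 1.25 times that of all estimators.

## B Four lemmas

**Lemma 1 (trimming and clipping).** Fix points $Z_i$, signs $\xi_i$, numbers $\gamma^0_i\ge0$ and $L>0$. Let

$$D=\sup_{f\in\mathcal M}\sum_i\gamma_i^0\xi_i\operatorname{clip}\{f(Z_i)/L\}.$$

There is a vector $0\le\tilde\gamma\le\gamma^0$, with equal totals in the two arms, such that

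$$\sum_i(\gamma^0_i-\tilde\gamma_i)\le D,\qquad \sup_{f\in\mathcal M}\sum_i\tilde\gamma_i\xi_if(Z_i)\le LD .$$

*Proof.* The box $0\le\gamma\le\gamma^0$ is compact and $\mathcal M$ is convex. By the minimax theorem,

$$\min_{0\le\gamma\le\gamma^0}\Big[\sup_f\sum_i\gamma_i\xi_if(Z_i)+L\sum_i(\gamma_i^0-\gamma_i)\Big]=\sup_f\sum_i\gamma_i^0\min\{\xi_if(Z_i),L\}.$$

The right side is at most $LD$, because $\min(x,L)\le L\operatorname{clip}(x/L)$ and clip is odd. Both terms on the left are non-negative, which gives the two bounds. Since $\mathcal M$ contains all constants, finiteness of the supremum forces $\sum_i\tilde\gamma_i\xi_i=0$. ∎

**Lemma 2 (a uniform bound for clipped functions).** Let $(a_i,Z_i)$ be independent pairs with $|a_i|\le1$, and set $\mu=\sum_iE|a_i|$. Suppose that the $Z_i$ lie in a finite set in which $\mathcal M$ $t$-shatters at most $d$ points. With $\phi_f=\operatorname{clip}(f/L)$ and an absolute constant $C$,

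$$E\sup_{f\in\mathcal M}\sum_i\{a_i\phi_f(Z_i)-Ea_i\phi_f(Z_i)\}\le C\big(\mu t/L+\sqrt{\mu d}\big).$$

*Proof.* Suppose that functions $\phi_{f_\omega}$ shatter some points at margin $t/L$ in the sense of (F1). Since clip is nondecreasing and 1-Lipschitz, $\omega_j(f_\omega-f_{-\omega})(z_j)\ge2t$. The functions $(f_\omega-f_{-\omega})/2$ lie in $\mathcal M$ and $t$-shatter these points. Hence $\operatorname{fat}(t/L)\le d$ for the clipped class.

Let $\zeta_i$ be independent fair signs. Given the pairs, let $B_i$ be independent Bernoulli variables with means $|a_i|$. By symmetrization and Jensen's inequality, the expectation in the lemma is at most

$$2E\sup_f\sum_i\zeta_i|a_i|\phi_f(Z_i)\le2E\sup_f\sum_i\zeta_iB_i\phi_f(Z_i).$$

Condition on everything but the signs, and let $s=\sum_iB_i$ and $x_0=\min\{1,t/(c_0L)\}$. Dudley's chaining bound and (F1) give

$$E_\zeta\sup_f\sum_i\zeta_iB_i\phi_f(Z_i)\le4sx_0+12\sqrt s\int_{x_0}^1\sqrt{\log N(x)}\,dx\le C\big(st/L+\sqrt{sd}\big).$$

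The result follows from $Es=\mu$ and Jensen's inequality. ∎

Functions that shatter a subset may be enormous outside it, so they cannot be used directly as local alternatives. The next lemma produces functions whose norm over the whole sample is controlled. It uses the Borsuk–Ulam theorem in the manner of the theory of widths (Pinkus, 1985).

**Lemma 3 (small functions aligned with noise).** Suppose that $\mathcal M$ $t$-shatters $d$ of the $m$ clusters. Let $1\le p<d$ be an integer, let $0<r\le t\sqrt{d-p}$, and let $g$ be standard normal in $\mathbb R^m$. There is a measurable map $g\mapsto f_g$ into a compact convex subset of $\mathcal M$ such that

$$|f_g|_2=r,\qquad E\langle g,f_g\rangle\ge r\sqrt{p-1}.$$

*Proof.* Number the shattered clusters $1,\dots,d$. Choose shattering functions with $f_{-\omega}=-f_\omega$, and let $\mathcal K$ be their convex hull. For $y\in[-1,1]^d$, define

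$$F(y)=\sum_\omega f_\omega\prod_{j=1}^d\frac{1+\omega_jy_j}{2}.$$

This map is continuous and odd, and it takes values in $\mathcal K$. If $y_j=\pm1$, then $y_jF(y)_j\ge t$.

For a unit vector $u\in\mathbb R^{p+1}$, the polynomial $P_u(x)=\sum_{j=0}^pu_jx^j$ has at most $p$ roots. The $(p+1)$st smallest of $|P_u(1)|,\dots,|P_u(d)|$ is therefore positive. By compactness, it is at least some $b>0$ for all $u$. Set $y(u)_j=\operatorname{clip}\{P_u(j)/b\}$. At least $d-p$ coordinates of $y(u)$ equal $\pm1$, so $|F(y(u))|_2\ge r$.

For any $p\times m$ matrix $G$, the map $u\mapsto GF(y(u))$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero. Shrinking the corresponding $F(y(u))$ toward the origin shows that the compact set

$$T=\{x:|x|_2=1,\ rx\in\mathcal K\}$$

meets the kernel of every such $G$. By (F2), $E\max_{x\in T}\langle g,x\rangle\ge\sqrt{p-1}$. Take $f_g$ to be $r$ times a measurable maximizer. ∎

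The last lemma is a counting argument in the tradition of Elton (1983).

**Lemma 4 (a well-spread balanced contrast).** For each $c\in(0,1)$ there is a constant $C_c$ such that, if $|S|=s$ and $d_S(t)\le(1-c)s$, then

$$V^*(S)\le C_c(t^2+\bar v/s).$$

*Proof.* Write $\|u\|_{\mathcal M}=\sup_{f\in\mathcal M}\langle u,f\rangle$ for $u\in\mathbb R^S$. Let $Q=\lceil2^{8/c}\rceil$ and $\delta=\sqrt c/(10Q)$. We claim that some $u$ satisfies

$$|u|_1>\frac{\|u\|_{\mathcal M}}{4Qt}+\delta\sqrt s\,|u|_2 . \tag{1}$$

Suppose not. Comparing support functions shows that every point of $[-4Qt,4Qt]^S$ is within Euclidean distance $4Qt\delta\sqrt s$ of the closure of $\mathcal M$. For each $y\in\{1,\dots,Q\}^S$, choose $f_y\in\mathcal M$ with $|f_y-4ty|_2\le5Qt\delta\sqrt s$. The set $T_y$ of coordinates on which $|f_y-4ty|\le t$ then has at least $(1-c/4)s$ elements.

Some set $T$ equals $T_y$ for at least $Q^s2^{-s}$ vectors $y$. These vectors have at least $Q^{|T|}2^{-s}$ distinct restrictions to $T$. By (F3), they realize all threshold patterns on a subset of $T$ of size

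$$D\ge|T|-2s/\log_2Q\ge(1-c/2)s .$$

If $y$ and $y'$ realize the patterns $\omega$ and $-\omega$, then $\omega_j(y_j-y'_j)\ge1$ on this subset. Hence $\omega_j(f_y-f_{y'})_j\ge2t$, and the functions $(f_y-f_{y'})/2$ $t$-shatter it. This contradicts $d_S(t)\le(1-c)s$ and proves the claim.

For $u$ satisfying (1), $\|u\|_{\mathcal M}$ is finite, so $\sum_\ell u_\ell=0$. Treat the clusters with $u_\ell>0$ and set $\gamma_\ell=2|u_\ell|/|u|_1$. These are subset weights with imbalance at most $8Qt$ and variance at most $4\bar v/(\delta^2s)$. ∎

## C Proofs of the main results

### Proof of Theorem 2

Set $\gamma_\ell^0=h_\ell|A_\ell-e_\ell|$ and $L=t/\Delta$. The variables $a_\ell=\gamma_\ell^0\xi_\ell=h_\ell(A_\ell-e_\ell)$ are centered, and $\sum_\ell E|a_\ell|=2M$. By Lemma 2, the non-negative quantity $D$ of Lemma 1 has $ED\le C\Delta M$. The sum $\sum_\ell\gamma^0_\ell$ has mean $2M$ and variance at most $M\le\Delta^2M^2$.

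By the Markov and Chebyshev inequalities, there is a constant $B$, depending only on $\eta$, such that with probability at least $1-\eta$,

$$D\le B\Delta M,\qquad \sum\gamma^0\ge2M-B\Delta M . \tag{2}$$

On this event, the vector $\tilde\gamma$ of Lemma 1 has total at least $M(1-B\Delta)$ in each arm. Divide it by this common total. If $2B\Delta\le1$, the resulting weights satisfy

$$\gamma\le(1+2B\Delta)\gamma^0/M,\qquad \operatorname{imb}(\gamma)\le2LD/M\le2Bt .$$

Take $C_\eta=2B$. ∎

### Proof of Theorem 1

**(a) implies (b).** Apply Theorem 2 with $h_\ell=\underline v/v_\ell$ and $t=\epsilon/\sqrt m$. Then $M=\underline vI$ and $\Delta\to0$. For large $m$, with probability at least $1-\eta$,

$$H\le\frac{C_\eta\epsilon}{\sqrt m}+\frac{z(1+C_\eta\Delta)}{I}\Big\{\sum_\ell\frac{(A_\ell-e_\ell)^2}{v_\ell}\Big\}^{1/2}.$$

The sum has mean $I$ and variance $O(m)$, and $I$ is of order $m$. Since $\epsilon$ and $\eta$ are arbitrary, (b) follows.

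**(b) implies (c).** The subset interval is weakly valid, and its length does not depend on the outcomes.

**(c) implies (a).** Suppose that an interval satisfies (c) but (a) fails. Along a subsequence, $d_m(\epsilon/\sqrt m)\ge2cm$ for some $\epsilon,c>0$.

*Step 1: a confounded alternative.* Apply Lemma 3 with $p=\lfloor cm\rfloor$ and $r=\epsilon\sqrt c$. Choose a constant $L$ with $E(|g_1|-L)_+^2\le c/9$. By the Cauchy–Schwarz inequality, for large $m$,

$$E\langle L\operatorname{clip}(g/L),f_g\rangle\ge r\sqrt{cm-2}-r\sqrt{cm}/3\ge r\sqrt{cm}/2 . \tag{3}$$

Draw $g$, and then assign treatment with

$$e_\ell=\frac12+\frac{v_\ell}{4\bar v}\operatorname{clip}(g_\ell/L)\in[1/4,3/4].$$

Independently draw $\tau$ uniformly from $[-1,1]$. For $j\in\{0,1\}$, let $P_j$ be the joint law in which

$$Y=jf_g+\tau\xi/2+\varepsilon .$$

Both laws are mixtures of distributions covered by weak validity. Under $P_0$, the treatments are marginally independent fair coins, so the data follow the reference experiment given $\tau$.

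Let $I_0=\sum_\ell1/(4v_\ell)$, and define

$$\tilde\tau=\frac1{I_0}\sum_\ell\frac{\xi_\ell Y_\ell}{2v_\ell},\qquad Y^\perp=Y-\tilde\tau\xi/2,\qquad b=\frac1{\sqrt{I_0}}\sum_\ell\frac{\xi_\ell f_g(W_\ell)}{2v_\ell}.$$

Under $P_j$, we have $\sqrt{I_0}(\tilde\tau-\tau)=Z+jb$, where $Z$ is standard normal. By the usual independence of a weighted least squares estimate and its residuals, $Z$, $\tau$ and $(g,\boldsymbol A,Y^\perp)$ are mutually independent. The Cauchy–Schwarz inequality and (3) give

$$|b|\le b_1:=r/\sqrt{\underline v},\qquad Eb\ge b_0:=\frac{r\sqrt{c\underline v}}{4\bar vL}.$$

In particular, $P(b\ge b_0/2)\ge b_0/(2b_1)$.

*Step 2: the interval under $P_0$.* Let $\mathcal C$ be the interval and set $\mathcal D=\sqrt{I_0}(\tilde\tau-\mathcal C)$. This is a function of $(\boldsymbol A,Y^\perp,\tilde\tau)$ and any auxiliary randomization. Coverage is the event $Z+jb\in\mathcal D$.

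Given $(g,\boldsymbol A,Y^\perp,Z)$, the variable $\tilde\tau$ is uniform on a shift of $[-1,1]$ by $(Z+jb)/\sqrt{I_0}$. Replacing $\tilde\tau$ by an independent uniform variable on $[-1,1]$ therefore changes the joint law of these variables by $O(m^{-1/2})$ in total variation. Make this replacement under both laws. Then $Z$ is independent of $(b,\mathcal D)$.

Let $\Phi(\mathcal D)$ denote the standard normal measure of $\mathcal D$. Under $P_0$, weak validity gives $E\Phi(\mathcal D)\ge1-\alpha-o(1)$. By (c), $\mathcal D$ has length at most $2z+o_p(1)$, so $\Phi(\mathcal D)\le1-\alpha+o_p(1)$. Hence $\Phi(\mathcal D)\to1-\alpha$ in probability. Among closed intervals of length at most $2z$, only $[-z,z]$ has this measure. The endpoints of $\mathcal D$ thus converge to $\pm z$ in $P_0$-probability.

*Step 3: undercoverage under $P_1$.* The pair $(g,\boldsymbol A)$ has the same law under $P_0$ and $P_1$. Given this pair, the two laws of $Y^\perp$ differ by a Gaussian shift of squared standardized length at most $r^2/\underline v$. Their likelihood ratio has second moment at most $\exp(r^2/\underline v)$. Hence the endpoints of $\mathcal D$ also converge to $\pm z$ under $P_1$.

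The coverage under $P_1$ is therefore $E\Phi([-z-b,z-b])+o(1)$. The integrand never exceeds $1-\alpha$, and it falls short by a fixed amount when $b\ge b_0/2$. That event has probability bounded away from zero, contradicting weak validity. ∎

### Proof of Theorem 3

For the first inequality, we replace one cluster at a time, as in McDiarmid's (1980) comparison of directed and undirected percolation.

Give each cluster a set $O_\ell\subseteq\{0,1\}$ of available labels, and omit the clusters with $O_\ell=\emptyset$. Let $F(O_1,\dots,O_m)$ be one if some choice of available labels gives a program value at most $x$, and zero otherwise. Hold all arguments but one fixed. Since a cluster may always receive zero weight,

$$F(\emptyset)\le\min\{F(\{0\}),F(\{1\})\},\qquad F(\{0,1\})=\max\{F(\{0\}),F(\{1\})\}.$$

Because $q_\ell\le\min(e_\ell,1-e_\ell)$, it follows that

$$e_\ell F(\{1\})+(1-e_\ell)F(\{0\})\ge q_\ell F(\{0,1\})+(1-q_\ell)F(\emptyset).$$

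Start from $O_\ell=\{A_\ell\}$. Replace each argument in turn by an independent set that equals $\{0,1\}$ with probability $q_\ell$ and is empty otherwise. No replacement increases $EF$. Its initial value is $P(V\le x)$, and its final value is $P\{V^*(S)\le x\}$.

For the second inequality, fix $S$ and $\boldsymbol a$. Consider a linear estimator $\sum_\ell u_\ell Y_\ell$ of a constant effect with finite worst-case risk. It must satisfy $\sum_\ell u_\ell a_\ell=1$ and $\sum_\ell u_\ell=0$. Its risk is $\|u\|_{\mathcal M}^2+\sum_\ell v_\ell u_\ell^2$.

The positive and negative parts of $u$ have a common total $s\ge1$. Reassign treatment to the clusters with $u_\ell>0$, and take $\gamma_\ell=|u_\ell|/s$. These are subset weights whose objective is that risk divided by $s^2$. By (F4), $V^*(S)\le1.25R(S,\boldsymbol a)$. Now minimize over $\boldsymbol a$. ∎

### Proof of Theorem 4

**(a) implies (b).** Choose $c>0$ such that $Ed_s(K/\sqrt s)\le(1-2c)s$ for all large $s$. Changing one covariate changes $d_s$ by at most one, so its variance is at most $s$ by the Efron–Stein inequality.

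Suppose that $e_\ell\in[q,1-q]$, and take $q_\ell=q$ in Theorem 3. Given $S$, its covariates are i.i.d. With probability tending to one, therefore,

$$|S|\ge qm/2,\qquad d_S\big(K/\sqrt{|S|}\big)\le(1-c)|S| .$$

Lemma 4 gives $V^*(S)\le C/m$ on this event, for a constant $C$. Applying Theorem 3 given the covariates shows that $P(V\le C/m)\to1$. Finally, $H^2\le(1+z^2)V$.

**(b) implies (c).** Use the subset interval.

**(c) implies (a).** If (a) fails, there is an increasing sequence $m_j$ with

$$E\{1-d_{m_j}(j/\sqrt{m_j})/m_j\}\le2^{-j}.$$

Along $m=m_j$, the dimension $d=d_m(j/\sqrt m)$ then satisfies $d/m\to1$ almost surely. Condition on a covariate sequence for which this holds.

Fix $r>0$ and apply Lemma 3 with $p=d-\lceil r^2m/j^2\rceil$. Since $p/m\to1$,

$$E|f_g-rg/\sqrt m|_2^2\le2r^2\big\{1-\sqrt{(p-1)/m}\big\}\to0 .$$

Let $\zeta=\operatorname{sign}(g)$, $\bar f_\zeta=E(f_g\mid\zeta)$ and $\theta=r\sqrt{2/(\pi m)}$. Then $\bar f_\zeta\in\mathcal M$, and Jensen's inequality gives $E|\bar f_\zeta-\theta\zeta|_2^2\to0$.

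Consider the mixture with $e_\ell=1/2+\zeta_\ell/4$, $f=\bar f_\zeta$ and $\tau=0$. Replacing $\bar f_\zeta$ by $\theta\zeta$ changes the law of the data by $o(1)$ in total variation, because the errors are Gaussian with variances at least $\underline v$. After this replacement, the clusters are independent, the treatments are fair coins, and $E(\zeta_\ell\mid\xi_\ell)=\xi_\ell/2$.

Given $\xi_\ell$, let $U$ and $U'$ be independent copies of the bounded, centered variable $\zeta_\ell-\xi_\ell/2$. The $\chi^2$ divergence of the conditional law of $Y_\ell$ from $N(\theta\xi_\ell/2,v_\ell)$ is

$$E\exp(\theta^2UU'/v_\ell)-1=O(m^{-2}).$$

The divergence for the whole sample is thus $O(m^{-1})$. Hence the original mixture, whose effect is zero, is within $o(1)$ in total variation of the reference experiment with effect $\theta$.

In that experiment, a weakly valid interval must contain both $0$ and $\theta$ with conditional probability at least $1-2\alpha-o(1)$. By Fatou's lemma, the same holds after averaging over the covariates. Since $\sqrt m\,\theta=r\sqrt{2/\pi}$ and $r$ is arbitrary, the length is not $O_p(m^{-1/2})$. ∎

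### Proof of Theorem 5

By Assumption 4, we can construct independent variables $B_i\sim\operatorname{Bernoulli}(\kappa_i)$ and $J_i'$ uniform on $\{1,\dots,m\}$, all independent of $\boldsymbol A$, such that $J_i=J_i'$ whenever $B_i=1$. Set

$$a_i=B_i(A_{J'_i}-e_{J'_i}),\qquad \gamma_i^0=|a_i|/k,\qquad L=t/\Delta .$$

With $\phi_f=\operatorname{clip}(f/L)$, the quantity in Lemma 1 is

$$D=\sup_f\frac1k\sum_ia_i\phi_f(W_{J_i'},X_i).$$

Split this sum into its conditional mean given $\boldsymbol A$ and a centered remainder. The conditional mean is

$$\sum_i\frac{\kappa_i}{mk}\sum_\ell(A_\ell-e_\ell)\phi_f(W_\ell,X_i).$$

The coefficients $\kappa_i/(mk)$ sum to one. Moving the supremum inside the sum over $i$ and applying Lemma 2 to each term bounds its expected supremum by $C\{\Delta M+\sqrt{Md_w(t)}\}$.

For the remainder, apply Lemma 2 given $\boldsymbol A$, with $\mu=k\sum_\ell|A_\ell-e_\ell|$. Since $E\mu=2kM$, its expected supremum is at most $C\{\Delta M+\sqrt{Md_{wx}(t)/k}\}$. Together these give $ED\le C'\Delta M$. The sum $\sum_i\gamma_i^0$ has mean $2M$ and variance at most $M+M/k\le\Delta^2M^2$.

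It remains to bound the variance of the estimator. Let $N_\ell=\sum_iB_i1\{J_i'=\ell\}$, which has mean $k$ and variance at most $k$. With $b_\ell=(A_\ell-e_\ell)^2$, we have $\operatorname{sd}(\gamma^0)^2=\sigma^2(\rho U_1+U_2)$, where

$$U_1=\sum_\ell b_\ell\frac{2N_\ell-k}{k},\qquad U_2=\sum_\ell b_\ell\frac{\rho(N_\ell-k)^2+(1-\rho)N_\ell}{k^2}.$$

Given $\boldsymbol A$, the sum $\sum_\ell b_\ell N_\ell=\sum_iB_ib_{J_i'}$ has independent terms. Hence $EU_1=M$ and $\operatorname{Var}(U_1)\le M+4M/k\le4\Delta^2M^2$. Also, $U_2\ge0$ and $EU_2\le M/k$.

For a constant $B$ depending only on $\eta$, the inequalities (2) therefore hold, together with

$$U_1\le M(1+B\Delta),\qquad U_2\le BM/k,$$

with probability at least $1-\eta$. As in the proof of Theorem 2, we obtain subset weights with $\operatorname{imb}(\gamma)\le2Bt$ and $\gamma\le(1+2B\Delta)\gamma^0/M$. The variance is nondecreasing in each non-negative weight, so

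$$\operatorname{sd}(\gamma)^2\le(1+2B\Delta)^2\,\sigma^2\{\rho(1+B\Delta)+B/k\}/M .$$

Enlarging the constant completes the proof. ∎

### Proof of Proposition 6

Condition on $\boldsymbol A$, and let $K$ bound the fourth moments. In either arm, let $u$ be half the difference between the fitted and true functions. Then $u\in\mathcal M$, and the least squares inequality gives

$$|u|_2^2\le2\langle\varepsilon,u\rangle-|u|_2^2+1/2 .$$

For any $L>0$, considering $|u_\ell|\le L$ and $|u_\ell|>L$ separately shows that

$$2\varepsilon_\ell u_\ell-u_\ell^2\le2L\varepsilon_\ell\operatorname{clip}(u_\ell/L)+\varepsilon_\ell^21\{|\varepsilon_\ell|>L/2\}.$$

The last term has mean at most $4K/L^2$.

In the first term, replace $\varepsilon_\ell$ by $L(a_\ell-Ea_\ell)$, where $a_\ell=\varepsilon_\ell1\{|\varepsilon_\ell|\le L\}/L$. This changes the term by at most $4K/L^2$ in expectation. By Lemma 2 with $t=m^{-1/2}$, the expected supremum of the resulting sum is $o(m)$ for fixed $L$. Thus $E|u|_2^2\le8Km/L^2+o(m)$. Letting $L\to\infty$ gives $\sum_\ell(\hat\varepsilon_\ell-\varepsilon_\ell)^2=o_p(m)$.

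Let $s^2=\sum_\ell\gamma_\ell^2\operatorname{Var}(\varepsilon_\ell)$. The weights sum to two and are at most $U/m$, so $s^2$ is of order $1/m$. We also have

$$\sum_\ell\gamma_\ell^2(\hat\varepsilon_\ell-\varepsilon_\ell)^2=o_p(1/m),\qquad \sum_\ell\gamma_\ell^4E\varepsilon_\ell^4=O(m^{-3}).$$

By the Chebyshev and triangle inequalities, these bounds give $\hat s/s\to1$ in probability. The second bound is also Lyapunov's condition for $\sum_\ell\gamma_\ell\xi_\ell\varepsilon_\ell/s$. Since the absolute bias is at most $\operatorname{imb}(\gamma)$, the coverage statement follows. ∎
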